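# Convex Quasi-Optimization Problems in Reflexive Spaces: Existence Directly from Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence theorems of Zeng, Nie and Vetro for quasi-optimization problems on a closed convex subset of a reflexive Banach space. The hypotheses are unchanged. The cost is convex, continuous and bounded from below, and the constraint map is weakly Mosco-continuous with nonempty, closed and convex values. Either the underlying set is bounded, or the cost is coercive and the constraint sets have a common point. Using a Lipschitz envelope of the constrained cost, we write the solution set as an intersection of weakly compact sets, any finitely many of which meet by Brouwer's theorem. This single argument gives nonemptiness and weak compactness in all cases, without a multivalued fixed point theorem.

**Keywords** Quasi-optimization problem · Existence · Pasch-Hausdorff envelope · Brouwer's theorem · Finite intersection property

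**Mathematics Subject Classification** 49J53 · 49J27

## 1 Introduction

In generalized Nash games and in implicit obstacle problems, the admissible set is determined by the state that one is trying to find. The usual way to prove existence is to freeze the constraint, solve the frozen problem, and look for a fixed point of the resulting multivalued solution map. Cotrina-Zúñiga [6, Theorem 3.1], extending results of Aussel-Cotrina [2], treated continuous quasiconvex costs on compact convex sets in this way, using Kakutani's theorem in locally convex spaces. Cotrina-Svensson [5] solved the frozen problems by a finite intersection argument and then applied the same fixed point theorem. Other authors remove the moving constraint. Ba-Pang [3] studied exact penalties for generalized games, and Cotrina-Fierro [4] converted such games into ordinary ones by inverse maximum theorems. Closest in method to this note, Kanzow-Steck [8, Theorem 4.4] solved quasi-variational inequalities on a weakly compact convex set by penalizing the distance to the constraint set. They apply a theorem of Brézis-Nirenberg-Stampacchia type to each penalized problem and let the penalty parameter tend to infinity.

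Throughout, $(\mathcal W,\|\cdot\|)$ is a real reflexive Banach space and $\mathcal D\subset\mathcal W$ is nonempty, closed and convex. Given a cost $\mathcal J:\mathcal D\to\mathbb R$ and a constraint map $\mathcal C:\mathcal D\rightrightarrows\mathcal D$, we study the following problem, whose solution set is denoted by $\mathbb S$.

**Problem 1.1** Find $x\in\mathcal D$ such that
$$x\in\mathcal C(x)\quad\text{and}\quad \mathcal J(x)\le \mathcal J(v)\ \text{ for all } v\in\mathcal C(x).$$

Zeng-Nie-Vetro [12, Theorems 3.1–3.3] considered a convex continuous cost that is bounded from below, and a weakly Mosco-continuous constraint map with nonempty, closed and convex values. Their main result is that $\mathbb S$ is nonempty and weakly compact if $\mathcal D$ is bounded, or if $\mathcal J$ is coercive and the sets $\mathcal C(x)$ have a common point. If $\mathcal D$ is compact, so is $\mathbb S$. Their proof verifies the hypotheses of Kluge's fixed point theorem for the frozen solution map.

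We prove these statements directly from Brouwer's theorem on a polytope. The idea is to place the cost *inside* the infimum that defines the distance to $\mathcal C(x)$:
$$F(x,y):=\inf_{z\in\mathcal C(x)}\big\{\mathcal J(z)+\|y-z\|\big\},\qquad x,y\in\mathcal D. \tag{1}$$
Under the above hypotheses, $x$ solves Problem 1.1 exactly when $F(x,x)\le F(x,y)$ for all $y$ in the *fixed* set $\mathcal D$. Moreover, each of these inequalities defines a weakly compact set. There is then no solution map to analyze and no penalty parameter to send to infinity.

The ingredients are classical. The function $F(x,\cdot)$ is the Pasch-Hausdorff envelope of the constrained cost [11, Example 9.11], and such envelopes are well known to preserve minimizers. For the behavior of the related Moreau envelopes under Mosco convergence, see Attouch [1]. Our limit passage follows the pattern of [8, Lemma 4.3] and [12]. The finite intersection step is the argument of Knaster-Kuratowski-Mazurkiewicz [9] and Fan [7], in its standard form with distance functions as weights (see, e.g., [5, Proposition 3.1]). Our contribution is the use of (1) to combine them into a proof for Problem 1.1, which we have not found in the literature.

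Section 2 lists the definitions and textbook facts that we use. Section 3 gives the proof and compares it with the earlier ones, and Section 4 concludes.

## 2 Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $d(x,Q)=\inf_{q\in Q}\|x-q\|$. The cost $\mathcal J$ is *coercive* if $\mathcal J(x_n)\to+\infty$ whenever $x_n\in\mathcal D$ and $\|x_n\|\to\infty$.

**Definition 2.1** The map $\mathcal C:\mathcal D\rightrightarrows\mathcal D$ is

- (a) *$(w,w)$-closed* if $x_n\rightharpoonup x$ in $\mathcal D$, $z_n\in\mathcal C(x_n)$ and $z_n\rightharpoonup z$ imply $z\in\mathcal C(x)$;
- (b) *$(w,s)$-lower semicontinuous* if, whenever $x_n\rightharpoonup x$ in $\mathcal D$ and $v\in\mathcal C(x)$, there are $v_n\in\mathcal C(x_n)$ with $v_n\to v$.

These are the continuity assumptions of [12]. Together they are called *weak Mosco-continuity* [8].

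We use three standard facts about the weak topology (see [10, Sections 2.5 and 2.8]).

**Lemma 2.1** *In a reflexive Banach space, the following hold.*

- (i) *Every bounded sequence has a weakly convergent subsequence.*
- (ii) (Mazur) *Closed convex sets are weakly closed. Hence a continuous convex function on such a set is weakly lower semicontinuous.*
- (iii) (Eberlein-Šmulian) *A set is weakly compact if every sequence in it has a subsequence converging weakly to a point of the set.*

The only other result we need is finite dimensional.

**Theorem 2.1** (Brouwer) *A continuous map of the convex hull of finitely many points of a normed space into itself has a fixed point.*

## 3 Main Results

The first subsection contains the whole proof. The second explains what has been simplified and why Brouwer's theorem remains.

### 3.1 Existence Results

Cases (a) and (b) of the next theorem are Theorems 3.2 and 3.3 of [12], respectively.

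**Theorem 3.1** *Let $\mathcal D$ be a nonempty, closed and convex subset of a real reflexive Banach space. Let $\mathcal J:\mathcal D\to\mathbb R$ be convex, continuous and bounded from below. Let $\mathcal C:\mathcal D\rightrightarrows\mathcal D$ be $(w,w)$-closed and $(w,s)$-lower semicontinuous, with nonempty, closed and convex values. Suppose that either*

- (a) *$\mathcal D$ is bounded, or*
- (b) *$\mathcal J$ is coercive and some point $a_0$ belongs to $\mathcal C(x)$ for every $x\in\mathcal D$.*

*Then the solution set $\mathbb S$ of Problem 1.1 is nonempty and weakly compact.*

**Proof** The function $F$ in (1) is finite, since $\mathcal C(x)\neq\emptyset$ and $\mathcal J$ is bounded from below. For $y\in\mathcal D$, put
$$A(y):=\{x\in\mathcal D\mid F(x,x)\le F(x,y)\}.$$

*Step 1: $\mathbb S=\bigcap_{y\in\mathcal D}A(y)$.* If $x\in\mathbb S$, then for every $y\in\mathcal D$,
$$F(x,x)\le\mathcal J(x)=\inf_{\mathcal C(x)}\mathcal J\le F(x,y).$$
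Conversely, let $x$ belong to every $A(y)$. Then
$$F(x,x)\le F(x,v)\le\mathcal J(v)\quad\text{for all }v\in\mathcal C(x). \tag{2}$$
Choose $z_n\in\mathcal C(x)$ with $\mathcal J(z_n)+\|x-z_n\|\le F(x,x)+1/n$. Taking $v=z_n$ in (2) gives $\|x-z_n\|\le 1/n$. Hence $x\in\mathcal C(x)$ and $\mathcal J(x)=\lim_n\mathcal J(z_n)\le F(x,x)$. By (2), $x\in\mathbb S$.

*Step 2: each $A(y)$ is weakly compact.* Let $\{x_n\}\subset A(y)$. Since $F(x_n,x_n)\le F(x_n,y)$, there are $z_n\in\mathcal C(x_n)$ such that
$$\mathcal J(z_n)+\|x_n-z_n\|\le\mathcal J(v)+\|y-v\|+\frac1n\quad\text{for all }v\in\mathcal C(x_n). \tag{3}$$
Both $\{x_n\}$ and $\{z_n\}$ are bounded. This is clear in case (a). In case (b), the choice $v=a_0$ bounds the left side of (3) from above. Then $\{z_n\}$ is bounded by coercivity, and $\{x_n-z_n\}$ is bounded because $\mathcal J$ is bounded from below.

Passing to a subsequence, we have $x_n\rightharpoonup x\in\mathcal D$ and $z_n\rightharpoonup z$, with $z\in\mathcal C(x)$ by $(w,w)$-closedness. Given $v\in\mathcal C(x)$, take $v_n\in\mathcal C(x_n)$ with $v_n\to v$ and insert $v_n$ in (3). Lemma 2.1(ii) and the continuity of $\mathcal J$ give
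$$F(x,x)\le\mathcal J(z)+\|x-z\|\le\liminf_{n\to\infty}\big(\mathcal J(z_n)+\|x_n-z_n\|\big)\le\mathcal J(v)+\|y-v\|.$$
Taking the infimum over $v\in\mathcal C(x)$ shows that $x\in A(y)$. Now Lemma 2.1(iii) applies.

*Step 3: any finitely many sets $A(y_1),\dots,A(y_k)$ have a common point.* Suppose they do not. Each $A(y_i)$ contains $y_i$ and is norm closed by Step 2. Hence the functions
$$\lambda_i(x):=\frac{d(x,A(y_i))}{\sum_{j=1}^k d(x,A(y_j))}$$
are well defined and continuous on $\operatorname{conv}\{y_1,\dots,y_k\}\subset\mathcal D$. Brouwer's theorem gives a point $x$ of this polytope with $x=\sum_i\lambda_i(x)y_i$.

Let $I=\{i\mid\lambda_i(x)>0\}$. For $i\in I$ we have $x\notin A(y_i)$, so some $z_i\in\mathcal C(x)$ satisfies $\mathcal J(z_i)+\|y_i-z_i\|<F(x,x)$. The point $z=\sum_{i\in I}\lambda_i(x)z_i$ lies in $\mathcal C(x)$, and convexity yields the contradiction
$$F(x,x)\le\mathcal J(z)+\|x-z\|\le\sum_{i\in I}\lambda_i(x)\big(\mathcal J(z_i)+\|y_i-z_i\|\big)<F(x,x).$$

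Thus $\mathbb S$ is the intersection of a family of weakly compact sets with the finite intersection property. It is therefore nonempty and weakly compact. $\square$

The remaining existence theorem, [12, Theorem 3.1], follows at once.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1(a), if $\mathcal D$ is compact, then $\mathbb S$ is nonempty and compact.*

**Proof** The nonempty set $\mathbb S$ is weakly compact, so it is a norm closed subset of $\mathcal D$. $\square$

Corollaries 3.1–3.3 of [12] are special cases of these two statements.

### 3.2 Comparison with Earlier Proofs

The argument in [12] shows that every frozen problem has a minimizer, and that the solution map has closed convex values, bounded range and a sequentially weakly closed graph. Existence is then supplied by Kluge's theorem, an infinite dimensional and multivalued extension of Brouwer's theorem whose proof is not included. Compactness of $\mathbb S$ is checked afterwards. The proofs in [5, 6] depend in the same way on Kakutani's theorem in locally convex spaces.

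Steps 1–3 replace both the verification and the multivalued theorem, and they contain only one weak limit passage. The table compares them with [12] and with the penalty proof for quasi-variational inequalities in [8].

| | Solution map [12] | Distance penalty [8] | Envelope (1) |
|---|---|---|---|
| Existence principle quoted | Kluge | Brézis-Nirenberg-Stampacchia, sequential form | Brouwer on a polytope |
| Auxiliary problems solved in $\mathcal W$ | one for each $x\in\mathcal D$ | one for each penalty parameter | none |
| Weak compactness of the solution set | further argument | not asserted | obtained with existence |
| Unbounded sets | separate theorem | invariant weakly compact set assumed | take $v=a_0$ in (3) |

Step 3 uses the convexity of $\mathcal J$, which [12] assumes. We make no claim about the quasiconvex costs allowed on compact sets in [2, 5, 6].

**Remark 3.1** The usual penalty $\mathcal J(y)+\rho\, d(y,\mathcal C(x))$ cannot replace $F$ in Step 1. Take $\mathcal D=[0,1]$, $\mathcal J(y)=-\sqrt y$ and $\mathcal C(x)\equiv\{0\}$. Then $\mathbb S=\{0\}$, but $0$ does not minimize $-\sqrt y+\rho y$ for any $\rho>0$. In contrast, $F(x,y)=y$.

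**Remark 3.2** A tool as strong as Brouwer's theorem is unavoidable, since each case of Theorem 3.1 implies it. Let $P\subset\mathbb R^N$ be a polytope, let $f:P\to P$ be continuous, and fix $p_0\in P$. Put $\mathcal J(p,t)=t$, and let $\mathcal C(p,t)$ be the segment joining $(f(p),0)$ to $(p_0,1)$. These data satisfy the hypotheses of case (a) on $\mathcal D=P\times[0,1]$ and of case (b) on $\mathcal D=P\times[0,\infty)$. In both cases, $\mathbb S=\{(p,0)\mid f(p)=p\}$.

**Remark 3.3** Iterating the frozen solution map does not give a shorter proof. Let $\mathcal D=[0,1]$, $\mathcal J(x)=x^2$ and $\mathcal C(x)=[1-x,1]$. All hypotheses of Theorem 3.1 hold, including both (a) and (b), and $\mathbb S=\{1/2\}$. The frozen solution map is $x\mapsto1-x$, whose iterates from $0$ alternate between $0$ and $1$. Thus the subsequential convergence to a solution asserted in [12, Theorem 3.5] requires further assumptions. The existence theorems of [12] are not affected.

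## 4 Conclusion

Under the hypotheses of Theorem 3.1, which are those of [12, Theorems 3.1–3.3], the solvability of Problem 1.1 and the weak compactness of its solution set follow from three observations:

- The envelope (1) turns the problem into the inequalities $F(x,x)\le F(x,y)$, indexed by the fixed set $\mathcal D$.
- Each inequality defines a weakly compact set, in both the bounded and the coercive case.
- Any finitely many of the inequalities have a common solution, by Brouwer's theorem.
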